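# Finite sums of quadratics on a box: non-asymptotic lower bounds for proximal variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3P-SPIDER algorithm of Fort and Moulines reaches a squared stationarity residual $\epsilon$ on a composite sum of $n$ nonconvex terms with $O(\sqrt n/\epsilon)$ component evaluations. Without a proximal term, extra smoothness lowers the exponent of $1/\epsilon$. We prove that with a proximal term, in high dimension, no amount of smoothness helps. Every randomized first-order algorithm needs $\Omega(\sqrt n/\epsilon)$ evaluations even when each component is a quadratic with a bounded Hessian and the proximal map is the projection on a known box. The bound holds for $\epsilon\le cn^{-1/2}$, in a dimension of order at most $\epsilon^{-2}\log(1/\epsilon)$, with exact gradients queried at arbitrary points. In this range it is tight in $n$, $\epsilon$, the initial gap and the smoothness constants. When gradients are only estimated by Monte Carlo draws at feasible points, we show that $\Omega(\epsilon^{-2})$ draws are needed on the same class, for small $\epsilon$ and in polynomial dimension.

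**Keywords:** Finite sum optimization, Oracle lower bounds, Variance reduction, Quadratic programming, Spiked random matrices.

## 1. Introduction

We study the oracle cost of the composite problem
$$
\text{find } s\in\mathcal S:\quad 0\in\nabla W(s)+\partial g(s),\qquad W\stackrel{\rm def}{=}\frac1n\sum_{i=1}^nW_i, \tag{1}
$$
where the $W_i$ are smooth and possibly nonconvex, and $g$ is convex with domain $\mathcal S$. Throughout, $\epsilon$ is the target for a *squared* residual. Proximal versions of SPIDER [3, 4] solve (1) with $O(n+\sqrt n/\epsilon)$ component gradients. Fort and Moulines [1, 2] keep this rate with a variable metric and with Monte Carlo approximations of the components, at the price of $O(\sqrt n/\epsilon^2)$ draws. Their algorithm, 3P-SPIDER, is called optimal by comparison with the case $g=0$.

For $g=0$, the rate $\sqrt n/\epsilon$ is known to be necessary under mean-squared smoothness [3, 5], and under a Lipschitz condition on each gradient by the recent work of Peng, Tang and Jia [6]. The hard functions use nonlinear gates, whose third derivatives blow up as $\epsilon\to0$. The latent variable models behind [1] are much smoother, and for $g=0$ smoothness does help. With Lipschitz Hessians, $\tilde O(n\epsilon^{-3/4}+n^{3/4}\epsilon^{-7/8})$ gradients and Hessian-vector products suffice [7]. For quadratics, $O(n\epsilon^{-1/2})$ gradients suffice [8]. One could therefore hope to improve 3P-SPIDER on smooth models. The closest obstruction we know of is [9], which bounds the number of *proximal* calls from below by $\Omega(1/\epsilon)$, for a known quadratic objective and an unknown constraint set.

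This paper treats the reverse situation: the set is a known box, projections are free, and the components are unknown quadratics. Our main result is that in high dimension and for small $\epsilon$, the full rate $\sqrt n/\epsilon$ is still necessary, with a bound on each individual Hessian. A second result gives the corresponding bound for Monte Carlo draws at feasible points.

The difficulty is that an affine gradient has no gates. One query touches every link of a chain, at any scale, and each component can be explored long before it is needed. We hide a chain of sparse vectors in Gaussian matrices, below the spectral detection threshold, and prove that the information leaked about future links stays small.

Several ingredients are borrowed. Chains of hidden directions come from [10], and a signal of relative size $n^{-1/2}$ spread over all components from [6]. The Gaussian conditioning of matrix-vector queries follows [11], and a fixed calendar for the links is used in [12]. That a spike can be spectrally invisible and yet dominate on sparse vectors is familiar from sparse PCA [13]. The Monte Carlo oracle adapts the Bernoulli masking of [14].

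**Notations.** We write $[n]^\star=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. Norms are Euclidean or operator norms. The vector of ones is $\mathbf 1$, and $P_U$ is the orthogonal projector on a subspace $U$. The letters $c,C$ denote positive universal constants, which we do not optimize.

## 2. The oracle model and the planted chain

The problem class is the following.

**A1.** $\mathcal S=[0,r]^q$, and $g$ is $0$ on $\mathcal S$ and $+\infty$ elsewhere. Each $W_i$ is a polynomial of degree at most two, and
$$
\|\nabla^2W_i\|\le L,\qquad \|\nabla^2W\|\le L_W\le L,\qquad W(0)-\min_{\mathcal S}W\le\Gamma .
$$

**A2.** The algorithm knows $n,q,r,L,L_W,\Gamma,\epsilon$. A call selects $i\in[n]^\star$ and $s\in\mathbb R^q$, and returns $W_i(s)$ and $\nabla W_i(s)$. The calls and the output $\widehat S\in\mathcal S$ are measurable functions of a random seed and of the earlier answers. All other computations are free.

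In particular, weighted projections and preconditioners chosen by the algorithm are free, and a Hessian-vector product costs two calls. We use a lenient criterion, which only asks for a point close to a nearly stationary point:
$$
\mathcal R(s)\stackrel{\rm def}{=}\inf_{s'\in\mathcal S}\Big(\operatorname{dist}\big(0,\nabla W(s')+\partial g(s')\big)\vee L_W\|s-s'\|\Big)^2 .
$$
It is controlled by the criterion of [1]. Let $B$ be positive definite with $\|B\|\le v_{\max}$, let $0<\gamma\le v_{\max}/L_W$, and let $s^+$ be the projection of $s-\gamma B^{-1}\nabla W(s)$ on $\mathcal S$ in the metric $B$. Then $-\nabla W(s)-B(s^+-s)/\gamma\in\partial g(s^+)$. Taking $s'=s^+$ gives
$$
\mathcal R(s)\le4v_{\max}^2\,\|s^+-s\|^2/\gamma^2. \tag{2}
$$

We now describe the hard instance on the unit box. Fix $Q=2^{36}$, $\rho=1/Q$ and $\mu=2^{-8}$. For integers $m\ge1$ and $T\ge4$, set
$$
D=Qm,\qquad q=DT,\qquad \lambda^2=\frac{D}{81n}.
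$$
Split the coordinates of $\mathbb R^D$ into $m$ groups of size $Q$. Draw $u_1,\dots,u_T\in\{0,1\}^D$, each with exactly one nonzero entry per group, all positions being independent and uniform. Set
$$
w_j\stackrel{\rm def}{=}\frac{u_j-\rho\mathbf 1}{\sqrt m},\qquad\text{so that}\qquad \mathbb E w_j=0,\quad\|w_j\|^2=1-\rho .
$$
Independently, draw $D\times D$ matrices $G_{i,j}$ with i.i.d. standard Gaussian entries, and put $M_{i,j}=w_{j+1}w_j^T+\lambda^{-1}G_{i,j}$. For $x=(x_1,\dots,x_T)\in(\mathbb R^D)^T$, define
$$
V_i(x)\stackrel{\rm def}{=}-\sqrt m\,\langle w_1,x_1\rangle-\sum_{j=1}^{T-1}\langle x_{j+1},M_{i,j}x_j\rangle+\frac{\mu}{2m}\sum_{j=1}^T\langle\mathbf 1,x_j\rangle^2, \tag{3}
$$
and $V=n^{-1}\sum_iV_i$.

In $V$, the link from block $j$ to block $j+1$ is $w_{j+1}w_j^T+H_j$, where $H_j=(n\lambda)^{-1}\sum_iG_{i,j}$ has i.i.d. $\mathcal N(0,81/D)$ entries. This noise exceeds the spike in operator norm, but is negligible on sparse vectors. The last term of (3) keeps nearly stationary points sparse. Nonnegativity prevents a block from cancelling the push received by its predecessor.

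## 3. Lower bounds in expectation and complexity

Theorem 1 bounds the number of exact component evaluations. The proofs are given in Section 5.

**Theorem 1.** *Let $n\ge1$, $0<L_W\le L$ and $\Gamma,\epsilon>0$. Set $\Lambda=\min(L_W,L/\sqrt n)$ and assume $\Lambda\Gamma\ge C\epsilon$. There exist $r>0$ and*
$$
q\le Cn\,(\Lambda\Gamma/\epsilon)^2\log(\Lambda\Gamma/\epsilon)
$$
*with the following property. For any algorithm satisfying A2 and making at most*
$$
c\,\min\big(nL_W,\ \sqrt n\,L\big)\,\frac{\Gamma}{\epsilon}
$$
*calls, there is an instance satisfying A1 on which $\mathbb P(\mathcal R(\widehat S)\ge2\epsilon)\ge3/4$. In particular, $\mathbb E[\mathcal R(\widehat S)]>\epsilon$.*

Since $n\Lambda^2\le L^2$, the dimension is at most $C(L\Gamma/\epsilon)^2\log(L\Gamma/\epsilon)$, whatever $n$.

In the Monte Carlo setting of [1], the sampling distributions are only defined at feasible points. The oracle becomes the following.

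**A3.** The algorithm is as in A2, except that a call selects $i$ and $s\in\mathcal S$, and returns only a fresh draw from a distribution $\pi_{i,s}$ on $\mathbb R^q$. This distribution has mean $-\nabla W_i(s)$ and total variance at most $C_v/2$.

**Theorem 2.** *Let $n\ge1$ and $0<L_W\le L$, and assume $\min(L_W\Gamma,C_v)\ge C\epsilon$. There exist $r>0$ and $q$, polynomial in $L_W\Gamma/\epsilon$ and $\log(C_v/\epsilon)$, with the following property. For any algorithm satisfying A3 and making at most $c\,C_vL_W\Gamma/\epsilon^2$ calls, there are an instance satisfying A1 and admissible distributions $\pi_{i,s}$ for which $\mathbb P(\mathcal R(\widehat S)\ge2\epsilon)\ge3/4$.*

The restriction to feasible points matters here. Since the gradients are affine, distant queries with the same variance would make the noise negligible.

Let us compare with the upper bounds, using (2) with $B=\mathrm I_q$. Projected gradient needs $O(nL_W\Gamma/\epsilon)$ calls, and proximal SPIDER needs $O(n+\sqrt nL\Gamma/\epsilon)$ calls [1, 4]. Hence, for $\Lambda\Gamma\ge C\epsilon$ and unrestricted dimension, the minimax cost of $\mathbb E[\mathcal R(\widehat S)]\le\epsilon$ under A1 and A2 is
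$$
\Theta\big(\min(nL_W,\sqrt nL)\,\Gamma/\epsilon\big).
$$
The same upper bounds hold for all components with Lipschitz gradients, so quadratics on a box are already a worst case.

The constraint is responsible for this. On $\mathbb R^q$, a quadratic that is bounded below is convex, and $O(\sqrt{L_W\Gamma/\epsilon})$ passes over the data are enough [8]. When $L_W\le L/\sqrt n$, Theorem 1 shows that a box squares the number of passes.

## 4. Application: optimality of 3P-SPIDER

Our instances satisfy the assumptions of [1], with the identity as preconditioner and $\mathsf h_i=-\nabla W_i$. Fix $L_W=L$, $\Gamma$ and $C_v$, let $\epsilon$ be small enough for Theorems 1 and 2 to apply, and leave the dimension unrestricted. The three complexities of [1] then behave as follows.

*Component evaluations.* The bound $\mathcal K_A=O(\sqrt n/\epsilon)$ cannot be improved by any algorithm, even for affine $\mathsf h_i$ computed exactly. Thus no bound on higher derivatives can improve it. By (2), neither can a variable metric of bounded spectrum chosen by the user.

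*Proximal calls.* Take $n$ copies of the instance with one component. Theorem 1 shows that $\Omega(1/\epsilon)$ distinct points must be queried. Hence $\mathcal K_P=O(1/\epsilon)$ is optimal among methods which, like 3P-SPIDER, obtain each new point from a proximal call.

*Monte Carlo draws.* By Theorem 2, the exponent of $\epsilon$ in $\mathcal K_{MC}=O(\sqrt n/\epsilon^2)$ is optimal, again for affine $\mathsf h_i$. We do not claim that the factor $\sqrt n$ is needed. Indeed, the minibatch method of [15], applied with all components at each step, uses $O((n+C_v/\epsilon)L_W\Gamma/\epsilon)$ draws. This matches Theorem 2 when $n\le C_v/\epsilon$.

## 5. Proofs

We use Hoeffding's inequality and two standard facts [16]. A standard Gaussian $D\times D$ matrix has norm at most $3\sqrt D$ with probability at least $1-e^{-D/2}$. The unit sphere of a space of dimension $N$ has a $1/2$-net with at most $5^N$ points.

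For $z\in[0,1]^D$, set $d(z)=\langle\mathbf 1,z\rangle/m\in[0,Q]$. For $x\in[0,1]^q$, write
$$
d_j=d(x_j),\qquad a_j=\frac{\langle w_j,x_j\rangle}{\sqrt m}=\frac{\langle u_j,x_j\rangle}{m}-\rho d_j .
$$
Then $-1\le-\rho d_j\le a_j\le1$ and $\|x_j\|^2\le md_j$. With the conventions $a_0=1$, $a_{T+1}=0$ and $H_0=H_T=0$,
$$
\nabla_jV(x)=-\sqrt m\,(a_{j-1}+a_{j+1})\,w_j+\mu d_j\mathbf 1-H_{j-1}x_{j-1}-H_j^Tx_{j+1}. \tag{4}
$$

### 5.1. Regularity of the instance

Let $\mathcal E$ be the event that, for all $i,j$, we have $\|G_{i,j}\|\le3\sqrt D$, $\|H_j\|\le27$, and
$$
|\langle y,H_jz\rangle|\le2^{-11}m\,(1\vee d(y))\,(1\vee d(z))\qquad\text{for all }y,z\in[0,1]^D. \tag{5}
$$

**Lemma 3.** *We have $\mathbb P(\mathcal E^c)\le(n+1)Te^{-D/2}+2Te^{-m}$. On $\mathcal E$,*
$$
\|\nabla^2V_i\|\le Q\sqrt n,\qquad\|\nabla^2V\|\le Q,\qquad V(0)-\min_{[0,1]^q}V\le28DT .
$$

*Proof.* The operator norm conditions fail with probability at most $(n+1)Te^{-D/2}$.

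By scaling, it suffices to prove (5) when $d(y),d(z)\le1$. The vertices of $\{z\in[0,1]^D:d(z)\le1\}$ are the binary vectors with at most $m$ ones, and there are at most $(eQ)^m\le e^{26m}$ of them. For two vertices, $\langle y,H_jz\rangle$ is a centered Gaussian with variance at most $81m/Q$. Its absolute value exceeds $2^{-11}m$ with probability at most $2\exp(-2^{14}m/162)\le2e^{-100m}$. A union bound and bilinearity give the first claim.

On $\mathcal E$, the links of $V_i$ have norm at most $1+27\sqrt n$, and those of $V$ have norm at most $28$. The Hessians are block tridiagonal, with diagonal blocks of norm $\mu Q$. Their norms are therefore at most $2+54\sqrt n+\mu Q$ and $56+\mu Q$, respectively. Finally, $V(0)=0$ and $V\ge-m-28(T-1)D$ on the box. ∎

### 5.2. Nearly stationary points reveal the last link

**Lemma 4.** *Assume (5), and let $g$ be the characteristic function of $[0,1]^q$. Let $x\in[0,1]^q$ and $\hat x$ satisfy*
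$$
\operatorname{dist}\big(0,\nabla V(x)+\partial g(x)\big)\le\sqrt m/32,\qquad\|\hat x-x\|\le\sqrt m/32 .
$$
*Then $\langle w_T,\hat x_T\rangle\ge\frac{15}{32}\sqrt m$ and $\|\hat x_T\|\le6\sqrt m$.*

*Proof.* Since $\partial g(x)$ is the normal cone of the box,
$$
\langle\nabla_jV(x),z\rangle\ge-\frac{\sqrt m}{32}\|z\|\qquad\text{whenever }x_j+z\in[0,1]^D. \tag{6}
$$

*All blocks are sparse.* Let $j$ maximize $d_j$, and suppose $d=d_j\ge1$. By (4), (5) and (6) with $z=-x_j$,
$$
m\big(\mu d^2-2-2^{-10}d^2\big)\le\langle\nabla_jV(x),x_j\rangle\le\frac{m\sqrt d}{32}\le\frac{md}{32}.
$$
This reads $3(d/32)^2-2\le d/32$, which forces $d\le32$. Hence $d_j\le32$ for all $j$.

*The overlap propagates.* Assume $a_{j-1}\ge1/2$, which holds for $j=1$. Let $z$ equal $\mathbf 1-x_j$ on the support of $u_j$ and $0$ elsewhere. Set $b=d(z)=1-\langle u_j,x_j\rangle/m\in[0,1]$. Then $\|z\|\le\sqrt m$ and $\sqrt m\langle w_j,z\rangle=(1-\rho)mb$. Using $a_{j+1}\ge-32\rho$ and $\mu d_j\le1/8$ together with (4)–(6), we get
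$$
-\frac m{32}\le\langle\nabla_jV(x),z\rangle\le-mb\Big[(1-\rho)\big(\tfrac12-32\rho\big)-\tfrac18\Big]+\frac m{32}\le-\frac{mb}4+\frac m{32}.
$$
So $b\le1/4$, and $a_j=1-b-\rho d_j\ge1/2$.

By induction, $a_T\ge1/2$. Also $\|x_T\|\le\sqrt{32m}$. Both claims follow, because $\|w_T\|\le1$. ∎

### 5.3. Each link costs a constant fraction of a pass

Set $k=\lceil\rho n\rceil$, $t_j=(j-1)k$ and $N=t_T\le nT$. Consider an algorithm making $N$ calls $(i_t,x^t)$ to the functions (3). Let $U_j^t$ be the span of $x_j^1,\dots,x_j^t$.

**Proposition 5.** *With probability at least $1-2T\big(5e(1+\lambda^2)\big)^Ne^{-\rho^2m/32}$,*
$$
\|P_{U_j^{t_j}}w_j\|^2\le\rho\qquad\text{for all }j\in[T]^\star. \tag{7}
$$

*Proof.* We condition on the seed, so that the algorithm is deterministic.

*Step 1: an equivalent experiment with fresh noise.* Give the algorithm $w_1$. At a call $(i,x)$, give it all the products $M_{i,j}x_j$ and $M_{i,j}^Tx_{j+1}$. These determine the true answer.

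At call $t$, let $\Pi_j$ be the projector on the orthogonal complement of $\{x_j^{t'}:t'<t,\ i_{t'}=i_t\}$. Let $v_j=v_j^t$ be $\Pi_jx_j^t$ normalized, or $0$ if this vector vanishes. Set $\Pi_j'=\Pi_j-v_jv_j^T$.

For $M=M_{i_t,j}$, the earlier answers determine $M(\mathrm I-\Pi_j)$ and $(\mathrm I-\Pi_{j+1})M$. The new information on $M$ is therefore the pair
$$
\Pi_{j+1}Mv_j,\qquad\Pi_j'M^Tv_{j+1}.
$$
Given $w_1,\dots,w_T$ and the past, the unexplored blocks of the matrices $G_{i,j}$ are independent standard Gaussians. For the current component, these blocks are $\Pi_{j+1}G_{i_t,j}\Pi_j$. The claim follows by induction on $t$: the pair above reads two orthogonal parts of this block, both chosen from the past, and leaves the remaining part $\Pi'_{j+1}G_{i_t,j}\Pi'_j$ untouched.

Consequently, $\lambda$ times the pair has the conditional law of $(\Pi_{j+1}Y^t_{j\to j+1},\,\Pi_j'Y^t_{j+1\to j})$, where, for $|j-j'|=1$,
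$$
Y^t_{j\to j'}\stackrel{\rm def}{=}\lambda\langle w_j,v_j^t\rangle\,w_{j'}+\xi^t_{j\to j'} \tag{8}
$$
and the $\xi$'s are independent $\mathcal N(0,\mathrm I_D)$ vectors. We may thus assume that the algorithm observes $w_1$ and the vectors (8). This leaves the joint law of the $w_j$ and of the calls unchanged.

For fixed $j$, the nonzero $v_j^{t'}$ belonging to one component are orthonormal. Bessel's inequality, applied to each component, gives
$$
\sum_{t'\le t}\langle w_j,v_j^{t'}\rangle^2\le n\,\|P_{U_j^t}w_j\|^2. \tag{9}
$$

*Step 2: the first failure occurs with a weak signal.* Define
$$
\Sigma_l(t)\stackrel{\rm def}{=}\lambda^2\sum_{t'\le t}\ \sum_{j\in[T]^\star:\,|j-l|=1}\langle w_j,v_j^{t'}\rangle^2,\qquad\Sigma\stackrel{\rm def}{=}3\rho n\lambda^2=\frac m{27}.
$$
Suppose that (7) fails. Take the smallest $t$ for which some $l$ satisfies $t\le t_l$ and $\|P_{U_l^t}w_l\|^2>\rho$. Then $l\ge2$, because $t_1=0$.

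We bound the double sum in $\Sigma_l(t-1)$. By minimality and (9), the neighbor $l+1$ contributes at most $\rho n$. The neighbor $l-1$ contributes at most $\rho n$ up to time $\min(t-1,t_{l-1})$. After that it contributes at most $k-1<\rho n$ terms, each at most $1$. Hence $\Sigma_l(t-1)\le\Sigma$.

For $l\ge2$, let $\tau_l$ be the first $t$ such that $t=t_l$ or $\Sigma_l(t)>\Sigma$. We have shown that a failure of (7) implies one of the events
$$
\mathcal B_l\stackrel{\rm def}{=}\big\{\|P_{U_l^{\tau_l}}w_l\|^2>\rho\big\},\qquad 2\le l\le T .
$$
Fix $l$, write $\tau=\tau_l$, and condition on $(w_j)_{j\ne l}$. The events $\{\tau=t\}$ and $\{\tau>t\}$ are now determined by the answers received before call $t$.

*Step 3: removing the measurements aimed at $w_l$.* Let $\mathbb P'$ be the law of the experiment in which the scalar $\langle w_l,v_l^t\rangle$ in each $Y^t_{l\to l\pm1}$ is replaced with a fresh $\mathcal N(0,1)$ variable. Only the coordinate along $w_{l\pm1}$ is affected. Its conditional law changes from $\mathcal N(\sigma a,1)$ to $\mathcal N(0,1+\sigma^2)$, with $|a|\le1$ and $0<\sigma\le\lambda$. The ratio of these two densities is
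$$
\sqrt{1+\sigma^2}\,\exp\Big(\frac{y^2}{2(1+\sigma^2)}-\frac{(y-\sigma a)^2}2\Big)\le\sqrt{1+\sigma^2}\,e^{a^2/2}\le\sqrt{e(1+\lambda^2)} .
$$
There are at most $2N$ such observations, so
$$
\mathbb P(\mathcal B_l)\le\big(e(1+\lambda^2)\big)^N\,\mathbb P'(\mathcal B_l). \tag{10}
$$

*Step 4: the posterior under $\mathbb P'$.* Under $\mathbb P'$, the vector $w_l$ enters only through the observations $Y^t_{l\pm1\to l}$. These have the form $Y=\beta w_l+\xi$, with $\beta$ known beforehand. Over the calls before $\tau$, we have $\sum\beta^2=\Sigma_l(\tau-1)\le\Sigma$. Add one last observation of this form, so that $\sum\beta^2=\Sigma$.

Let $\mathcal F$ be generated by the answers before call $\tau$ and by this last observation, and set $Z=\sum\beta Y$. Since $\|w_l\|$ is constant, Bayes' formula shows that the law of $w_l$ given $\mathcal F$ is the prior reweighted by $\exp\langle Z,w\rangle$.

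Given $w_l$, the variable $\exp(\langle\zeta,\sum\beta\xi\rangle-\|\zeta\|^2\sum\beta^2/2)$ has mean one for every $\zeta\in\mathbb R^D$. As $\sum\beta^2=\Sigma$, it follows that $Z\sim\mathcal N(\Sigma w_l,\Sigma\,\mathrm I_D)$ given $w_l$. With $\kappa=\Sigma/m=1/27$, the vector $y=Z/\sqrt\Sigma+\sqrt\kappa\rho\mathbf 1$ is therefore $\sqrt\kappa\,u_l$ plus an independent standard Gaussian vector. Given $\mathcal F$, the groups of $u_l$ are independent, and position $\alpha$ in a group has probability $\pi_\alpha\propto\exp(\sqrt\kappa\,y_\alpha)$.

Set $\hat w=\mathbb E'[w_l\mid\mathcal F]$. Then $\|\hat w\|^2$ is the average of $m$ i.i.d. copies of $\sum_\alpha\pi_\alpha^2-\rho\in[0,1]$. Let $\alpha_\star$ be the true position in a group, and $\bar y$ the mean of $y$ over that group. Note that $y_{\alpha_\star}-\bar y\sim\mathcal N(\sqrt\kappa(1-\rho),1-\rho)$. The inequality of arithmetic and geometric means, applied to the normalizing constant of $\pi$, yields
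$$
\mathbb E'\Big[\sum_\alpha\pi_\alpha^2\Big]=\mathbb E'[\pi_{\alpha_\star}]\le\rho\,\mathbb E'\big[e^{\sqrt\kappa(y_{\alpha_\star}-\bar y)}\big]\le\rho\,e^{3\kappa/2}\le\rho+\frac\rho8 .
$$
By Hoeffding's inequality,
$$
\mathbb P'\big(\|\hat w\|^2>\rho/4\big)\le e^{-\rho^2m/32}. \tag{11}
$$

The space $U=U_l^\tau$ is $\mathcal F$-measurable and has dimension at most $N$. Let $v\in U$ be an $\mathcal F$-measurable unit vector. Given $\mathcal F$, the variable $\sqrt m\langle v,w_l-\hat w\rangle$ is a sum of $m$ independent centered terms, one per group. Each term lies in an interval of length at most $\sqrt2$ times the norm of $v$ on that group. So the sum exceeds $\sqrt{\rho m}/4$ with probability at most $e^{-\rho m/16}$. A union bound over a $1/2$-net of the unit sphere of $U$ gives
$$
\mathbb P'\big(\|P_U(w_l-\hat w)\|>\sqrt\rho/2\big)\le5^Ne^{-\rho m/16}. \tag{12}
$$

Outside the events in (11) and (12), $\|P_Uw_l\|\le\sqrt\rho$. Thus $\mathbb P'(\mathcal B_l)\le2\cdot5^Ne^{-\rho^2m/32}$. We conclude by (10) and a sum over $l$. ∎

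### 5.4. Proof of Theorem 1

Set
$$
T=\Big\lfloor\frac{\Lambda\Gamma}{2^{16}Q^2\epsilon}\Big\rfloor,\qquad\theta=\frac\Lambda Q,\qquad r=\frac{32\sqrt{2\epsilon}}{\theta\sqrt m},\qquad W_i(s)=\theta r^2V_i(s/r). \tag{13}
$$
For $C$ large enough, $T\ge4$.

Take $m=\lceil C_1nT\log T\rceil$. Then $\lambda^2\le QC_1T^2$, and $N\le nT$. For a large enough universal $C_1$, the failure probabilities in Lemma 3 and Proposition 5 are therefore both at most $1/8$. The dimension $q=QmT$ satisfies the announced bound.

On $\mathcal E$, Lemma 3 gives $\|\nabla^2W_i\|\le\Lambda\sqrt n\le L$ and $\|\nabla^2W\|\le\Lambda\le L_W$. The initial gap is at most
$$
28\,\theta r^2DT=28\cdot2^{11}Q^2T\epsilon/\Lambda\le\Gamma .
$$
So A1 holds on $\mathcal E$.

We have $N-1\ge kT/2\ge\rho nT/2\ge cn\Lambda\Gamma/\epsilon$. We may thus assume that the algorithm makes exactly $N-1$ calls, and treat $\hat x=\widehat S/r$ as its $N$-th query. With probability at least $3/4$, both $\mathcal E$ and (7) hold, and then
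$$
|\langle w_T,\hat x_T\rangle|\le\sqrt\rho\,\|\hat x_T\|. \tag{14}
$$

Suppose that, on this event, $\mathcal R(\widehat S)<2\epsilon$. We have $\nabla W(s)=\theta r\nabla V(s/r)$ and $L_W\ge\theta$. By the choice of $r$, some $x\in[0,1]^q$ satisfies the hypotheses of Lemma 4. Combined with (14), that lemma gives $15/32\le6\sqrt\rho$, which is false. Hence $\mathcal R(\widehat S)\ge2\epsilon$ on this event.

By Fubini's theorem, some realization of the instance in $\mathcal E$ makes (14) hold with probability at least $3/4$ over the seed. This is the required instance. ∎

### 5.5. Proof of Theorem 2

Take all $G_{i,j}=0$ in (3), so that all components equal $V$ and $H_j=0$. Then (5) holds trivially, and $\|\nabla^2V\|\le Q$. Use the scaling (13) with $\Lambda$ replaced by $L_W$, so that A1 holds. Set
$$
p=\frac{2^{14}\epsilon}{C_v}\le1,\qquad N=\Big\lfloor\frac T{16p}\Big\rfloor,\qquad\eta=T^{-2},\qquad m=\big\lceil T^4\log(16(N+1)T)\big\rceil .
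$$
For $c$ small enough, the algorithm makes at most $N$ calls. We may assume that it makes exactly $N$.

*The oracle.* At $x\in[0,1]^q$, let $J=\max\{j\in\{0,\dots,T\}:|a_j|\ge1/T\}$. Draw independent variables $\omega_0,\dots,\omega_T$, uniform on $[0,1]$. Set $\hat a_{T+1}=0$, and
$$
\hat a_j=a_j\quad\text{for }j<J,\qquad\hat a_j=p^{-1}\operatorname{sign}(a_j)\,\mathbb 1\{\omega_j<p|a_j|\}\quad\text{for }J\le j\le T .
$$
The draw is the vector with blocks $\sqrt m(\hat a_{j-1}+\hat a_{j+1})w_j-\mu d_j\mathbf 1$. By (4), its mean is $-\nabla V(x)$. Since $\sum_{j\ge J}|a_j|\le2$, its variance is at most
$$
2m\sum_{j\ge J}|a_j|/p\le4m/p .
$$
After multiplication by $\theta r$, the variance is at most $2^{13}\epsilon/p=C_v/2$. So A3 holds.

*An auxiliary run.* Let $\omega^t$ denote the uniform variables of call $t$. Define $R_0=0$ and
$$
R_t=\min\big(T,\ R_{t-1}+\mathbb 1\{\omega^t_{R_{t-1}}<p\}\big).
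$$
In the auxiliary run, call $t$ is answered after replacing $a_j$ with $0$ for all $j>R_{t-1}$, including in the definition of $J$. Then $J\le R_{t-1}$, and the answer depends on the hidden vectors only through $w_1,\dots,w_{R_t}$.

Denote the queries of this run by $x^1,\dots,x^N$, and its output by $x^{N+1}$. Given the seed and all the $\omega$'s, the point $x^t$ is independent of $w_j$ for $j>R_{t-1}$. For such $j$, the quantity $a_j(x^t)$ is an average of $m$ independent centered terms, each in an interval of length at most $1$. We obtain three bounds.

- By Hoeffding's inequality, $|a_j(x^t)|\le\eta$ for all $t\le N+1$ and $j>R_{t-1}$, except with probability $2(N+1)Te^{-2m\eta^2}\le1/8$.
- We have $\omega_j^t\ge p\eta$ for all $t\le N$ and $j\ge1$, except with probability $NTp\eta\le1/16$.
- Since $\mathbb E R_N\le Np\le T/16$, we have $R_N<T$, except with probability $1/16$.

Suppose that all three events hold, which has probability at least $3/4$. Since $\eta<1/T$, at each auxiliary query the true oracle has the same index $J$, and it has $\hat a_j=0$ for $j>R_{t-1}$. By induction on $t$, the true and auxiliary runs coincide. The output therefore satisfies $|a_T|\le\eta<15/32$.

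As in Section 5.4, Lemma 4 then gives $\mathcal R(\widehat S)\ge2\epsilon$. Averaging over $u_1,\dots,u_T$ yields a fixed instance with the required property. Its dimension is $QmT=O(T^5\log((N+1)T))$. ∎
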